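# Decoding Cost-sensitive One-versus-one Classifiers without Counting Every Vote

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-sensitive one-versus-one and weighted all-pairs predict by a vote among $K(K-1)/2$ binary classifiers. The vote guarantees an excess cost of at most twice the total weighted binary error. Finding its winner takes $\Omega(K^2)$ classifier evaluations in the worst case, even with randomization. We ask how many evaluations the guarantee itself requires, and show that the answer is $\Theta(K^{3/2})$. Our decoder uses the same trained classifiers, makes $O(K^{3/2})$ evaluations in expectation, and satisfies the factor-2 bound on every run and for every cost vector. A matching lower bound holds even for decoders that fail half of the time. Any fixed factor above 2 can be reached with $O(K\log^2K)$ expected evaluations, whereas deterministic decoders need $\Theta(K+K^2/\alpha^2)$ for factor $\alpha\ge2$. Finally, if the bound only has to hold on average, every randomly seeded knockout bracket attains both the optimal factor 1 and the optimal count $K-1$.

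**Keywords:** cost-sensitive classification, one-versus-one, decoding, tournaments, query complexity

## 1. Introduction

A classifier that routes requests or recommends items is trained occasionally but consulted constantly, so its prediction time matters. This is a weakness of pairwise methods for cost-sensitive classification. Weighted all-pairs (WAP; Beygelzimer et al., 2005) and cost-sensitive one-versus-one (CSOVO; Lin, 2014) consult one classifier for each pair of the $K$ labels. The all-pair filter tree (APFT; Beygelzimer et al., 2009) consults only $K-1$, but its classifiers are trained level by level for one fixed bracket. Lin (2014) compares the three methods and recommends voting unless linear prediction time is required. That comparison raises a question: *how many of the pairwise classifiers must be evaluated to keep the guarantee of voting?*

Earlier work on faster pairwise prediction follows three approaches. The first computes the vote winner while skipping unnecessary evaluations (Park and Fürnkranz, 2007). If the winner loses $L$ comparisons, the optimal count is $\Theta(K(L+1))$ (Beretta et al., 2023). The worst case is therefore quadratic, even with randomization (see also Mande et al., 2023). The second approach finds an approximate vote winner by sampling (Zoghi et al., 2015). It yields a factor $2+\varepsilon$ with high probability after $\tilde O(K/\varepsilon^2)$ evaluations. The third approach replaces voting by elimination (Platt et al., 2000) or by randomized sorting (Ailon and Mohri, 2008). As explained in Section 4.4, sorting gives factor 1 on average over its coin flips, although an individual run can violate the bound. To our knowledge, no subquadratic decoder was known to always retain the guarantee of voting.

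We show that such a decoder exists and that $\Theta(K^{3/2})$ expected evaluations are necessary and sufficient. The decoder searches for a label whose total shortfall in votes, summed over all better labels, is small. It then samples further comparisons until they prove the cost bound for that label. We also settle the deterministic and average versions of the question. The results are summarized below.

| when the bound holds | decoder | factor | evaluations |
|---|---|---|---|
| every run | deterministic | $\alpha\ge2$ | $\Theta(K+K^2/\alpha^2)$ |
| every run | randomized | $2$ (optimal) | $\Theta(K^{3/2})$ expected |
| every run | randomized | $2+\varepsilon$ | $O(K\log^2K+K\log K/\sqrt\varepsilon)$ expected |
| on average | randomized | $1$ (optimal) | exactly $K-1$ |

Section 2 defines the problem, and Section 3 expresses it through cuts and certificates. Section 4 presents the decoders, Section 5 proves the lower bounds, and Section 6 concludes.

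## 2. Problem Setup

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. An example consists of an input $\mathbf x$ and a cost vector $\mathbf c\in\mathbb R^K$ with smallest entry $c_{\min}$. Both CSOVO and WAP train a classifier $g^{(i,j)}$ to select the cheaper of labels $i$ and $j$. CSOVO weights the example by $|\mathbf c[i]-\mathbf c[j]|$. WAP weights it by $|\mathbf v[i]-\mathbf v[j]|$, where

$$\mathbf v[i]=\int_{c_{\min}}^{\mathbf c[i]}\frac{dt}{|S_t|},\qquad S_t=\{k:\mathbf c[k]\le t\}.$$

**Definition 1** *(decoder) At an input $\mathbf x$, the classifiers form a tournament $T$ on $\mathcal Y$. We write $i\to j$, and say that $i$ wins its game against $j$, if the classifier for that pair selects $i$. A decoder adaptively evaluates games, possibly using randomness, and returns a label.*

The decoder does not see $\mathbf c$, and we make no assumption about $T$. The total WAP weight of the binary errors is

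$$W(T,\mathbf c)=\sum_{i\to j}(\mathbf v[i]-\mathbf v[j])_+ .$$

**Definition 2** *(safety) A label $w$ is $\alpha$-safe in $T$ if $\mathbf c[w]-c_{\min}\le\alpha W(T,\mathbf c)$ for every $\mathbf c$. A decoder has sure factor $\alpha$ if it always returns an $\alpha$-safe label. It has average factor $\alpha$ if its output $w$ satisfies $\mathbb E\,\mathbf c[w]-c_{\min}\le\alpha W(T,\mathbf c)$ for every $T$ and $\mathbf c$.*

Voting has sure factor 2 (Beygelzimer et al., 2005). For either kind of factor, integrating over examples with bounded costs gives

$$\mathbb E\big(\mathbf c[g(\mathbf x)]-c_{\min}\big)\le\alpha\sum_{i<j}\operatorname{err}\big(g^{(i,j)}\big),\tag{1}$$

where $g$ is the decoded classifier and err is the WAP-weighted binary error. The CSOVO weights dominate the WAP weights. Thus (1) also holds for CSOVO, and for $\alpha=2$ it is the bound in Theorem 9 of Lin (2014).

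## 3. Cuts and Certificates

For $S\subseteq\mathcal Y$, let $m(S)$ count the games in which a label outside $S$ beats a label in $S$. The next theorem states the level-set argument of Beygelzimer et al. (2005) and Lin (2014) as an equivalence.

**Theorem 3 (cut condition)** *Fix $T$. A random label $w$ satisfies $\mathbb E\,\mathbf c[w]-c_{\min}\le\alpha W(T,\mathbf c)$ for all $\mathbf c$ if and only if*

$$\Pr(w\notin S)\le\alpha\,m(S)/|S|\quad\text{for every nonempty }S.$$

*In particular, a fixed label $w$ is $\alpha$-safe if and only if $m(S)\ge|S|/\alpha$ whenever $w\notin S$.*

**Proof** We have $\mathbb E\,\mathbf c[w]-c_{\min}=\int_{c_{\min}}^\infty\Pr(w\notin S_t)\,dt$ and $W(T,\mathbf c)=\int_{c_{\min}}^\infty m(S_t)/|S_t|\,dt$. This proves sufficiency. For necessity, let the cost be 0 on $S$ and 1 elsewhere. ■

Let $L(a)$ be the number of losses of label $a$. Then

$$\sum_{a\in S}L(a)=\binom{|S|}2+m(S).\tag{2}$$

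It follows that the $j$-th smallest loss count in any tournament is at least $(j-1)/2$. The same holds for win counts.

Equation (2) also explains the factor 2. If a vote winner $w$ lies outside a set $S$ of size $\ell$, then $\ell-m(S)\le L(w)\le(\ell-1)/2+m(S)/\ell$, which gives $m(S)\ge\ell/2$. No smaller sure factor is possible. When three labels form a cycle and beat all the others, no label is $\alpha$-safe for $\alpha<2$.

**Definition 4** *(certificate and deficit) A collection of evaluated games certifies $w$ with factor $\alpha$ if, for every $S\not\ni w$, it contains at least $|S|/\alpha$ of the games counted by $m(S)$. The deficit of $w$ is $\operatorname{def}(w)=\sum_a(L(w)-L(a))_+$.*

A certificate proves safety, and one maximum-flow computation checks it. Give each evaluated game capacity 1, directed from winner to loser. Take $w$ as the source, and join every other label to a sink with capacity $1/\alpha$. The games certify $w$ exactly when the maximum flow is $(K-1)/\alpha$.

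We will show that a label of small deficit is certified by its own games together with a sparse random sample. As in Karger (1999), the argument is a union bound over small cuts. The following count, proved in Appendix A, adapts the use of integer partitions by Fomin and Pilipczuk (2013).

**Lemma 5 (few small cuts)** *Consider a tournament on at most $K$ labels and positive integers $\ell\le\tau$ and $k$. For $a\in S$, let $o_S(a)$ count the losses of $a$ to labels outside $S$, and put $\kappa(S)=\sum_{a\in S}\min\{o_S(a),\tau\}$. At most $e^{8\sqrt k+2}(K+1)^{2k/\tau}$ sets of size $\ell$ have $\kappa(S)\le k$.*

From now on, $0\le\varepsilon\le1$ and $C$ is a sufficiently large absolute constant. For an integer $n$, put

$$h=1+\varepsilon n,\qquad R=C\big(\sqrt{n/h}+\ln K\big).\tag{3}$$

**Theorem 6 (certification by sampling)** *Suppose that $R\le n$, that every label has at least $n/4$ losses, and that*

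$$L(w)\le n,\qquad\operatorname{def}(w)\le nh/288.\tag{4}$$

*Evaluate all games of $w$. In addition, independently for each ordered pair $(a,u)$, sample its game with probability $p_a\ge\min\{1,R/L(a)\}$. With probability at least $0.9$, these games certify $w$ with factor $\alpha=2+\varepsilon$.*

**Proof** Fix a set $S\not\ni w$ of size $\ell\ge1$, and let $d$ be the number of its members that $w$ beats. If $d\ge\ell/\alpha$, the games of $w$ suffice, so assume $d<\ell/\alpha$.

Define $o_S$ and $\kappa$ in the tournament with $w$ deleted, taking $\tau=2n$. Note that $o_S(a)\ge L(a)-\ell$. Let $X$ count the sampled pairs $(a,u)$ with $a\in S$, $u\notin S\cup\{w\}$ and $u\to a$. It is enough to show that $d+X\ge\ell/2$. The mean of $X$ is $\mu=\sum_{a\in S}p_ao_S(a)$, and the Chernoff bound gives $\Pr(X<\mu/2)\le e^{-\mu/8}$.

*Case $\ell\le n/8$.* Here $o_S(a)\ge L(a)/2$, so $p_ao_S(a)\ge\min\{L(a),R\}/2\ge R/8$. Hence $X\ge\ell/2$ except with probability $e^{-R\ell/64}$. There are at most $K^\ell$ sets of size $\ell$. For large $C$, the total failure probability in this case is at most $0.05$.

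*Case $\ell>n/8$.* Put $D=L(w)-\ell/2$. We have

$$L(w)\ge\ell-d>\ell\,\frac{1+\varepsilon}{2+\varepsilon}.$$

The first inequality shows that $X\ge D$ suffices. The second shows that $\ell<2n$, that $D$ is a positive multiple of $1/2$, and that $D\ge\varepsilon L(w)/4\ge\varepsilon n/16$. Consequently $h\le18D$.

The members of $S$ suffer $\binom\ell2+d<\ell^2/2$ losses inside $S\cup\{w\}$. Therefore

$$\ell L(w)-\operatorname{def}(w)\le\sum_{a\in S}\min\{L(a),L(w)\}\le\ell^2/2+\kappa(S).$$

Writing $k=\kappa(S)$, we obtain

$$k\ge\ell D-\frac{nh}{288}\ge\frac{nD}{16}\ge\frac{nh}{288}.\tag{5}$$

If $L(a)\le4n$, then $p_a\ge R/(4n)$. If $L(a)>4n$, then $o_S(a)\ge L(a)/2$ and $p_ao_S(a)\ge R/2$. In both cases $p_ao_S(a)\ge\frac R{4n}\min\{o_S(a),2n\}$, so $\mu\ge Rk/(4n)$. By (5), $\mu/2\ge RD/128\ge D$. Thus $S$ fails with probability at most $e^{-Rk/(32n)}$.

Inequality (5) also gives $\sqrt k\le17(k/n)\sqrt{n/h}$. By Lemma 5, the number of sets with these values of $\ell$ and $k$ is at most

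$$\exp\big(10\sqrt k+2(k/n)\ln K\big)\le\exp\big(170Rk/(Cn)\big).$$

For large $C$, the probability that any of them fails is at most $e^{-Rk/(64n)}\le K^{-C/18432}$. There are at most $K^3$ pairs $(\ell,k)$, so this case also contributes at most $0.05$. ■

## 4. Decoding with Few Evaluations

### 4.1. Certified One-versus-one Decoding

It remains to find a label that satisfies (4). A label with a large deficit is either slightly behind many labels or far behind a few. In the first case a better label is easy to sample, and in the second it is easy to recognize. We search at every scale between these extremes.

We use two published algorithms.

- The deterministic algorithm of Beretta et al. (2023) finds a vote winner with $O(K(1+\min_aL(a)))$ evaluations.
- Given $M$ arms with Bernoulli rewards, median elimination (Even-Dar et al., 2006) uses $O(M/\eta^2)$ pulls. With probability at least $0.95$, it returns an arm whose mean is within $\eta$ of the largest mean.

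Treating labels as arms, and estimating their losses against random opponents, follows Zoghi et al. (2015).

**Algorithm 1: Certified decoding with factor $2+\varepsilon$**

1. For each label $a$, draw uniformly random opponents until $r=\lceil C\ln K\rceil$ draws have beaten it. If this takes $N\le K$ draws, set $\hat L(a)=r(K-1)/N$. If $K$ draws do not suffice, compute $\hat L(a)=L(a)$ exactly.
2. Let $a_0$ minimize $\hat L$, compute $n=L(a_0)$, and define $h,R$ by (3). If $R>n$, return a vote winner using the algorithm of Beretta et al.
3. Put $F=\{a_0\}\cup\{a:\hat L(a)\le2n\}$, $t_j=2^{-j}h\sqrt n$ and $\Delta_j=2^{3j/4}\sqrt n/1728$. For $j=0$, and for each $j\ge1$ with $\Delta_j\le n$, draw $M_j=\lceil27n/t_j\rceil$ independent uniform labels from $F$.
   - (a) For $j=0$, nominate all drawn labels.
   - (b) For $j\ge1$, nominate the label selected by median elimination with $\eta=\Delta_j/(6n)$. A pull of label $a$ draws a Poisson$(K/n)$ number of uniform labels from $\mathcal Y$ and has reward 1 exactly when none beats $a$.
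4. Evaluate all games of $a_0$ and of the nominees. Let $w$ have the fewest losses among these labels.
5. Sample games as in Theorem 6, with $p_a=\min\{1,2R/\hat L(a)\}$. If the evaluated games certify $w$ with factor $2+\varepsilon$, return $w$. Otherwise restart.

### 4.2. Theoretical Guarantee

**Theorem 7 (certified decoding)** *Algorithm 1 has sure factor $2+\varepsilon$. Its expected number of evaluations is $O(K^{3/2})$ for every $\varepsilon\in[0,1]$, including $\varepsilon=0$. For $\varepsilon>0$, it is also $O(K\log^2K+K\log K/\sqrt\varepsilon)$.*

**Proof** The output is a vote winner or a certified label, so it is always safe. We show that one pass returns with probability at least $1/2$ and has the stated expected cost.

*The estimates.* By Chernoff bounds, with probability at least $1-1/(10K)$ all labels satisfy $L(a)/2\le\hat L(a)\le2L(a)$. A pass evaluates at most $K^2$ distinct games, so the exceptional event adds only $O(K)$ to its expected cost. Assume from now on that the estimates are accurate.

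Every label then has at least $n/4$ losses. The set $F$ contains all labels with at most $n$ losses and none with more than $4n$. If $R>n$, then $n=O(\log K)$, and step 2 finishes with $O(K\log K)$ evaluations. Otherwise $n\ge1$, and (2) gives $|F|\le8n+1\le9n$.

*The search.* We claim that $w$ satisfies (4) with probability at least $0.9$. Certainly $L(w)\le n$. The deficit is a nondecreasing function of the loss count, so the claim is immediate if $a_0$ satisfies (4).

Otherwise, let $\theta\le n$ be the smallest loss count of a label with deficit above $nh/288$. It suffices to nominate a label with fewer than $\theta$ losses. Call $(\theta-L(a))_+$ the gap of $a$. The gaps sum to more than $nh/288$, and all labels with a positive gap lie in $F$. The $j$-th sample misses a given subset of $F$ of size at least $t_j$ with probability at most $e^{-3}$.

If at least $t_0$ gaps are positive, step 3(a) therefore succeeds with probability at least $1-e^{-3}$. If not, let $\gamma(t)$ be the $\lceil t\rceil$-th largest gap, taken to be zero for $t>K$. Then

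$$\frac{nh}{288}<\int_0^{t_0}\gamma(t)\,dt\le\sum_{j\ge1}t_j\gamma(t_j),\qquad\text{whereas}\qquad\sum_{j\ge1}t_j\Delta_j=\frac{nh}{1728}\sum_{j\ge1}2^{-j/4}<\frac{nh}{288}.$$

Hence $\gamma(t_j)>\Delta_j$ for some $j\ge1$. This level is executed, because gaps are at most $n$. With probability at least $1-e^{-3}$, its sample contains a label $a$ with $L(a)<\theta-\Delta_j$.

The mean reward of $a$ is $e^{-L(a)/n}$. It exceeds the mean of any label with at least $\theta$ losses by at least $e^{-1}(1-e^{-\Delta_j/n})>\Delta_j/(6n)$. Median elimination thus nominates a suitable label with probability at least $0.95$, which proves the claim.

Theorem 6 now applies. A pass returns with probability at least $0.9^3>1/2$.

*The cost.* Step 1 spends $O(\min\{K,rK/L(a)\})$ expected evaluations on label $a$. The $j$-th smallest loss count is at least $(j-1)/2$, so the total is $O(K\log^2K)$.

Level $j\ge1$ of step 3 has expected cost

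$$O\Big(M_j\cdot\frac{n^2}{\Delta_j^2}\cdot\frac Kn\Big)=O\Big(K2^{-3j/2}\big(1+2^j\sqrt n/h\big)\Big).$$

These costs sum to $O(K+K\sqrt n/h)$. Step 4 costs $O(K\log K+K\sqrt n/h)$. Step 5 has expected cost at most

$$4RK\sum_a\frac1{L(a)}\le4RK\sum_{j=1}^K\frac1{\max\{n/4,(j-1)/2\}}=O\big(RK\log(2K/n)\big).$$

The overall cost is $O\big(K\log^2K+K\sqrt{n/h}\,\log(2K/n)\big)$. Both bounds follow, since $\sqrt n\log(2K/n)=O(\sqrt K)$ and $n/h\le\min\{n,1/\varepsilon\}$. ■

### 4.3. A Deterministic Alternative: Grouped Voting

For $\alpha\ge2$, put $q=\lfloor\alpha/2\rfloor$ and divide the labels into $\lceil K/q\rceil$ groups of size at most $q$. Run a knockout in each group, and then hold a vote among the group winners.

**Theorem 8 (grouped voting)** *This decoder has sure factor $\alpha$ and uses $O(K+K^2/\alpha^2)$ evaluations.*

**Proof** The count is immediate. Let $S$ exclude the output. A group that meets $S$ but is won by an outsider contributes a game to $m(S)$. If $j$ group winners belong to $S$, the final vote contributes at least $j/2$ further games. At least $|S|/q$ groups meet $S$, so $m(S)\ge|S|/(2q)\ge|S|/\alpha$. ■

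### 4.4. Another Alternative: Randomly Seeded Brackets

We now require only an average factor. Here the closest result is that of Ailon and Mohri (2008). In the ranking that randomized QuickSort produces from $T$, the expected number of pairs with an outsider ahead of a member of $S$ is at most $m(S)$. An outsider in first place creates $|S|$ such pairs. By Theorem 3, the first label therefore has average factor 1. It can be found with $O(K)$ evaluations in expectation, although a run can use quadratically many.

We show that exactly $K-1$ evaluations suffice, arranged in any bracket. A *bracket* is a full binary tree with $K$ leaves, in which each internal node plays the winners of its two children. A balanced bracket, as in APFT, takes $\lceil\log_2K\rceil$ parallel rounds.

With a fixed seeding, every bracket has factor at least $K/2$. To see this, let $S$ be the larger side of the final, and let $S$ win every game against the other side except the final itself. Random seeding removes this loss.

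**Theorem 9 (random seeding)** *In every bracket with uniformly random seeding, the winner lies outside a nonempty set $S$ with probability at most $m(S)/|S|$. The decoder thus has average factor 1.*

**Proof** We use induction on the number of leaves, the case of one leaf being trivial. Write $\ell=|S|$, $m=m(S)$ and $\rho=m/\ell$. We may assume $0<m<\ell$.

Let $U$ consist of the outsiders that beat some member of $S$, and let $d_u$ be the number of members that $u$ beats. Let $P$ consist of the members of $S$ that beat every outsider. Put $n=|U|$ and $M=n+|P|$. Since $n\le m$ and $|P|\ge\ell-m$,

$$n/M\le\rho.\tag{6}$$

Consider the lowest node whose subtree contains all of $H=S\cup U$. If a member of $S$ wins at this node, it wins the bracket. Let $V_1,V_2$ be the sets of labels below its two children, ordered so that $k=|V_1\cap H|\le|V_2\cap H|$, with ties broken by position. Because $n<\ell$, the set $V_2$ meets $S$.

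Condition on $k$. By symmetry, $V_1\cap H$ is a uniform $k$-subset of $H$. Given also the node and the sets $V_1,V_2$, both sub-brackets are uniformly seeded.

Let $\ell_i=|S\cap V_i|$, and let $m_i$ count the wins of outsiders over members of $S$ within $V_i$. Set $\Phi_i=m_i/\ell_i$ if $\ell_i>0$, and $\Phi_i=\sum_{u\in U\cap V_i}d_u/\ell$ otherwise. Given $U\cap V_1$, each $S\cap V_i$ is a uniform $\ell_i$-subset of $S$. Every $u\in U$ therefore contributes $d_u/\ell$ in expectation to $\Phi=\Phi_1+\Phi_2$, and $\mathbb E\Phi=\rho$.

Let $A$ be the event $V_1\cap H\subseteq U\cup P$. Outside $A$, both sides meet $S$, and $S$ can lose only if an outsider wins one of the sides. By induction, this has conditional probability at most $\Phi$.

On $A$, if $V_1$ meets $P$, then a member of $P$ wins that side and $S$ wins the bracket. So, when $\Pr(A)>0$, the probability that $S$ loses given $A$ is at most

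$$\beta=\Pr(V_1\cap H\subseteq U\mid A)\le n/M.$$

Given $A$, each $u\in U$ lies in $V_2$ with probability $1-k/M$. All members of $S$ that it beats also lie in $V_2$, so it then contributes at least $d_u/\ell$ to $\Phi$. With probability $\beta k/n$, it instead lies in $V_1$ with $\ell_1=0$ and contributes $d_u/\ell$. By (6),

$$\mathbb E(\Phi\mid A)\ge\rho\Big(1-\frac kM\Big)+\rho\,\frac{\beta k}n\ge\beta\Big(1-\frac kM\Big)+\frac{\beta k}M=\beta.$$

Combining $A$ and its complement, $S$ loses with probability at most $\mathbb E\Phi=\rho$. ■

Unlike in APFT, the classifiers here are trained without reference to the seeding. Hence, for any trained classifiers and any distribution, some *fixed* seeding satisfies (1) with $\alpha=1$. On a validation set, Markov's inequality shows that the best of $J$ independent seedings satisfies the empirical version of (1) with $\alpha=1+\eta$, except with probability $(1+\eta)^{-J}$.

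## 5. Lower Bounds

### 5.1. Randomized Decoders

Like Beretta et al. (2023), we embed a matrix with exceptional rows into a tournament. We must also make all other labels unsafe, which requires exact control of the column scores.

**Theorem 10 (optimality of $K^{3/2}$)** *A decoder that returns a 2-safe label with probability at least $1/2$ on every tournament makes $\Omega(K^{3/2})$ expected evaluations on some tournament.*

**Proof** *The distribution.* For large $K$, let $s$ be the largest odd integer with $182s^2\le K$. Put $t=91s$ and $n=ts$, so that $n$ is odd and $n=\Theta(K)$. The *core* consists of $n$ row labels and $n$ column labels. All other labels lose to the core, and their games among themselves are fixed. The rows play a fixed tournament in which each wins $(n-1)/2$ games.

Choose a uniform set $Z$ of $t$ rows. Given $Z$, choose independent vectors $x_i\in\{\pm1\}^n$, uniform subject to having sum $2s-1$ for $i\in Z$ and sum $-1$ otherwise. Row $i$ beats column $k$ when $x_{ik}=1$.

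Let $z_k=\sum_ix_{ik}-1$. These numbers are even, have mean zero, and sum to zero. By Hoeffding's inequality, all of them satisfy $|z_k|\le n/2$ except with probability $2ne^{-n/8}$. In that case $|\sum_{k\in I}z_k|\le|I|(n-|I|)$ for every set $I$ of columns.

Landau's theorem (Landau, 1953) says that $n$ integers with sum $\binom n2$ are the win counts of a tournament if every $j$ of them sum to at least $\binom j2$. So there is a tournament on the columns with win counts $(n-1+z_k)/2$. Choose one as a function of $(z_k)$ alone, and use a fixed tournament in the exceptional case.

Outside the exceptional case, every core label not in $Z$ wins $n-1$ of its $2n-1$ core games. Taking $S$ to be the rest of the core shows that it is not 2-safe. Taking $S$ to be the core shows the same for labels outside the core. The decoder therefore outputs a member of $Z$ with probability at least $1/2-o(1)$.

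*Two rows.* Suppose the decoder makes at most $Q$ expected evaluations on every tournament. Modify it so that it never repeats an evaluation and, before outputting a row, reads all $n$ matrix entries of that row.

Choose $i$ uniformly in $Z$ and $j$ uniformly among the other rows. Stop the run when it has read $B=\lfloor n/16\rfloor$ entries of these two rows in total, or when it ends. Let $Bf_i$ and $Bf_j$ be the numbers read in each.

Let $N$ be the number of positions where $x_i$ and $x_j$ differ, and let $G$ be the event $N\ge n/4$. For unconstrained uniform vectors, $G$ fails with probability at most $e^{-n/8}$. Each prescribed row sum has probability $\Omega(n^{-1/2})$, so here $\Pr(G^c)=O(ne^{-n/8})$.

Put $a=\mathbb E(f_i\mathbf 1_G)$ and $b=\mathbb E(f_j\mathbf 1_G)$. If the output is $i$, then $f_i+f_j=1$. Also, given $Z$, the choices of $i$ and $j$ are independent of the unstopped run. For large $K$, it follows that

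$$a+b\ge\frac1{3t},\qquad b\le\frac{Q+n}{B(n-t)}.\tag{7}$$

*Exchanging the rows.* Condition on the decoder's coins, on $i$, $j$ and $Z\setminus\{i\}$, on all other rows, and on $x_i+x_j$. This determines $N$ and all column sums. Only the restriction of $x_i$ to the $N$ differing positions remains random, and it is uniform with sum $s$. Exchanging $x_i$ and $x_j$ makes it uniform with sum $-s$. Let $\mathsf P$ and $\mathsf P'$ be the corresponding laws of the stopped transcript.

On $G$, at most $N/4$ of these positions are revealed, and $s\le N/4$. At each new position, the conditional probabilities $\pi,\pi'$ of seeing $+1$ satisfy

$$|\pi-\pi'|\le\frac{4s}{3N}\le\frac{6s}n,\qquad\frac18\le\pi'\le\frac34.$$

The Kullback–Leibler divergence of this step is at most $(\pi-\pi')^2/(\pi'(1-\pi'))\le360s^2/n^2$. The chain rule gives

$$\operatorname{KL}(\mathsf P\|\mathsf P')\le\frac{360s^2B}{n^2}\,\mathbb E_{\mathsf P}(f_i+f_j)\le\frac14\,\mathbb E_{\mathsf P}(f_i+f_j).$$

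For $0\le f\le1$, the triangle inequality gives $\sqrt{\mathbb E_{\mathsf P}f}\le\sqrt{\mathbb E_{\mathsf P'}f}+\|\sqrt{\mathsf P}-\sqrt{\mathsf P'}\|_2$. The square of the last term is at most the divergence. Hence

$$\mathbb E_{\mathsf P}f_i\le2\,\mathbb E_{\mathsf P'}f_i+\tfrac12\,\mathbb E_{\mathsf P}(f_i+f_j).$$

Multiply by $\mathbf 1_G$ and average over the conditioning. The exchanged experiment is the original one with the roles of $i$ and $j$ reversed, so $\mathbf 1_G\,\mathbb E_{\mathsf P'}f_i$ averages to $b$. Thus $a\le2b+(a+b)/2$, that is, $a\le5b$. By (7),

$$Q+n\ge\frac{B(n-t)}{18t}=\Omega(K^{3/2}).\qquad■$$

### 5.2. Average Guarantees

The next theorem shows that Theorem 9 cannot be improved by changing the decoder. Nor can other pairwise weights achieve its bound with less total weight on any example.

**Theorem 11 (optimality of random seeding)** *A decoder with a finite average factor makes at least $K-1$ evaluations almost surely. Moreover, suppose nonnegative weights $\omega_{\mathbf c}(i,j)$, zero unless $\mathbf c[i]>\mathbf c[j]$, and some decoder satisfy*

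$$\mathbb E\,\mathbf c[w]-c_{\min}\le\sum_{i\to j}\omega_{\mathbf c}(i,j)\quad\text{for all }T,\mathbf c.$$

*Then $\sum_j\omega_{\mathbf c}(k,j)\ge\mathbf c[k]-c_{\min}$ for every $\mathbf c$ and $k$. The WAP weights attain equality, so no average factor below 1 is possible.*

**Proof** Under either hypothesis, a label that wins all its games must be returned almost surely. Indeed, give it cost 0 and all other labels cost 1.

After fewer than $K-1$ evaluations, two labels have no recorded loss, and one of them is not the output. Let that label win all its unevaluated games. The transcript and output have the same probability on this new tournament, so that probability must be zero.

Next, let $k$ win all its games, and decide the other games according to $\mathbf c$. The output is $k$, which gives the inequality on the weights. Finally, each level $t\in[c_{\min},\mathbf c[k])$ contributes $|S_t|\cdot|S_t|^{-1}$ to $\sum_j(\mathbf v[k]-\mathbf v[j])_+$. That sum therefore equals $\mathbf c[k]-c_{\min}$. ■

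### 5.3. Deterministic Decoders

**Theorem 12 (optimality of grouped voting)** *A deterministic decoder with factor $\alpha$ makes at least $\max\{K-1,(K-1)^2/(2\alpha^2)\}$ evaluations on some tournament.*

**Proof** The first bound is in Theorem 11. For the second, award each evaluated game to the label with fewer recorded wins, breaking ties arbitrarily. This adversary is familiar from selection with imprecise comparisons (Ajtai et al., 2016).

Suppose the output $w$ has $k$ recorded wins, and let it lose all its unevaluated games. Theorem 3 with $S=\mathcal Y\setminus\{w\}$ gives $k\ge(K-1)/\alpha$. The $j$-th opponent beaten by $w$ already had at least $j-1$ wins. These opponents are distinct, so at least $k+\binom k2\ge k^2/2$ games were evaluated. ■

## 6. Conclusion

Keeping the factor-2 guarantee of CSOVO and WAP on every run takes $\Theta(K^{3/2})$ expected evaluations, although computing their vote takes $\Theta(K^2)$. Randomization is essential, since every constant factor requires quadratically many evaluations without it. When an average guarantee is enough, random seeding makes any knockout bracket optimal in both factor and evaluation count.

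These are worst-case results. We have not optimized the large constants in Algorithm 1 or run experiments, and equal bounds need not mean equal test costs. Training still produces all $K(K-1)/2$ classifiers. The exact dependence on $\varepsilon$, between factor 2 and a fixed factor $2+\varepsilon$, remains open.

## Appendix A. Proof of Lemma 5

**Proof** In any tournament, the $j$-th smallest win count is at least $(j-1)/2$. For $\lambda>0$, the number of sets whose win counts sum to at most $2k$ is therefore at most

$$e^{2k\lambda}\prod_{j\ge0}\big(1+e^{-\lambda j/2}\big)\le\exp(2k\lambda+1+2/\lambda).$$

Taking $\lambda=1/\sqrt k$ gives $e^{4\sqrt k+1}$. The same bound holds for loss counts.

Fix one set $S_0$ of size $\ell$ with $\kappa(S_0)\le k$; if there is none, we are done. Any such set $S$ is determined by $X=S_0\setminus S$ and $Y=S\setminus S_0$, which have a common size $r\le\tau$. Every game between $X$ and $Y$ is a loss to an outsider for either $S_0$ or $S$. Each label plays at most $\tau$ of these games, so $r^2\le\kappa(S_0)+\kappa(S)\le2k$.

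In the tournament on $S_0$, the members of $X$ win at most $\binom r2+\kappa(S)\le2k$ games in total. There are thus at most $e^{4\sqrt k+1}$ choices of $X$.

For $y\notin S_0$, let $f(y)$ be its loss count in the tournament on the complement of $S_0$. Then

$$\sum_{y\in Y}\min\{f(y),\tau\}\le\binom r2+\kappa(S)\le2k.$$

At most $2k/\tau$ members of $Y$ have $f(y)\ge\tau$, and they can be chosen in at most $(K+1)^{2k/\tau}$ ways. The loss counts of the remaining members sum to at most $2k$, so they can be chosen in at most $e^{4\sqrt k+1}$ ways. Multiplying the three bounds proves the lemma. ■
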